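# The Capacity of a Basis: Worst-Case Limits of Learning to Sparsify for Detection in Noisy Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many different events can one basis detect? Faulkner, Liu and Krause proposed to learn an orthonormal basis that sparsifies the events in a sensor network, and to raise an alarm when some coefficient is large. We determine how far this approach can go in the worst case over known families of $N$ events, each reaching $k$ of $p$ sensors. For $k=p^{1-\alpha}$ with $1/2<\alpha<1$ and a fixed noise level, there are three thresholds, each exact up to a factor $p^{o(1)}$. A diverging sparsification ratio can be guaranteed only up to $N=k$. The best basis nevertheless detects up to $N=k^3$ events in Gaussian noise, and up to $N=pk$ events in binary noise. The Gaussian threshold follows from a cube-root law: any $N$ nonnegative vectors admit an orthonormal basis in which each has a coefficient carrying an $\Omega(N^{-1/3})$ share of its energy, and this order is optimal. The binary lower bound holds even for non-orthogonal linear statistics with individual thresholds.

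**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; I.2.6 [AI]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Basis learning, event detection, lower bounds, scan statistics, intersections of halfspaces

## 1. INTRODUCTION

A community seismic network must notice an earthquake while only a few of its unreliable sensors are shaking. At that stage the event is hidden from each single sensor and from the network average. Faulkner, Liu and Krause [8] address this by changing coordinates: the fusion center expands the measurements in an orthonormal basis and thresholds the largest coefficient. For Haar bases, they bound the error rates in terms of the *sparsification ratio*, the number of active sensors divided by the number of nonzero coefficients. They then learn bases intended to make this ratio large.

A learned basis must serve all events at once. A scan statistic can keep a separate filter for each event, but a basis has only $p$ elements, and they must be orthogonal. This raises two questions. How many events can a basis serve, if learning is perfect? And does sparsification account for everything that the best basis can do?

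As our first contribution, we show that sparsification runs out early. There are families of little more than $k$ events, each of size $k$, on which no orthonormal basis gives every event more than a constant ratio.

As our second and main contribution, we show that energy can still be concentrated far beyond this point, and we find the exact order of the worst-case loss. Relative to matched filtering, the best basis loses a factor

$$\Theta\big(\min\{k,\ p/k,\ N^{1/3}\}\big)$$

in signal energy. The exponent $1/3$ depends on activations being nonnegative, and fails for signed signals. A short randomized algorithm attains the bound.

As our third contribution, we show that binary measurements obey a different law. There, a basis test can simulate non-orthogonal filters, and the worst-case obstacle is the number of statistics. Consequently, on some families no basis detects the events from raw Gaussian measurements, although some basis does once each measurement is rounded to one bit.

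In summary, our main contributions are the following worst-case thresholds. They hold for sparse events and fixed noise, up to factors $p^{o(1)}$:

- $k$ events for a diverging sparsification ratio,
- $k^3$ events for detection by a basis in Gaussian noise, and
- $pk$ events for detection by a basis in binary noise.

Complete proofs are in the appendix.

## 2. PROBLEM STATEMENT

A *$(p,k,N)$-family* is a nonempty set $\mathcal C$ of at most $N$ patterns $x\in\{0,1\}^p$, each with exactly $k\ge1$ ones. The family is known. We test $\mathcal H_0: x=0$ against $\mathcal H_1: x\in\mathcal C$ from one observation $y$. The *risk* of a test is its false positive rate (FPR) plus its largest false negative rate over $\mathcal C$. Guessing has risk 1.

**Noise models.** We use the two models of [8]. In *Gaussian noise*, $y\sim\mathcal N(x,\sigma^2I)$. In *binary noise*, each bit of $x$ is flipped independently with probability $\pi<1/2$. We write $\eta=1-2\pi$.

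**Linear detection.** A *basis test* raises an alarm when $\|B^Ty\|_\infty>\tau$, where $B$ is a $p\times p$ orthogonal matrix. An *$n$-statistic test* raises an alarm when $b_j^Ty>\tau_j$ for some $j\le n$, where the vectors and thresholds are arbitrary. Every basis test is a $2p$-statistic test. Both kinds of test may depend on $\mathcal C$ and on the noise level. Our lower bounds also hold if one column of $B$ is ignored, as the constant column is in [8].

For comparison, the scan statistic $\max_{x\in\mathcal C}x^Ty$ has vanishing risk once $k/\sigma^2$, respectively $\eta^2k$, exceeds a constant times $\log(pN)$. This follows from a union bound.

**The sparse regime.** This term will mean that $p\to\infty$ with

$$k=\lfloor p^{1-\alpha}\rfloor,\qquad N\le p^\gamma,\qquad \pi_0\le\pi<1/2,$$

for constants $1/2<\alpha<1$ and $\gamma,\pi_0>0$. At a fixed noise level, the scan statistic always succeeds in this regime. The failures we exhibit there are therefore due to the form of the test.

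Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ denote positive absolute constants.

## 3. LIMITS OF SPARSIFICATION

The error bounds of [8] are useful only when the ratio $k/\|B^Tx\|_0$ is at least of order $\log p$. Applying Gram–Schmidt to the patterns gives $\|B^Tx\|_0\le N$, and hence a ratio of at least $k/N$. The next theorem shows that no learning method can extend this guarantee much past $N=k$.

**THEOREM 1.** *Let $k\ge2$ and $h\ge3$ be integers with $k^2h\le p$, and let $N=2kh$. There is a $(p,k,N)$-family $\mathcal C$ such that every orthogonal $B$ satisfies*

$$\min_{x\in\mathcal C}\frac{\|x\|_0}{\|B^Tx\|_0}\le\frac{10\log N}{\log(h/e)}.$$

In the sparse regime, take $h=\lceil p^\epsilon\rceil$ with $0<\epsilon<2\alpha-1$. Then $O(kp^{\epsilon})$ events force the ratio down to $O(1/\epsilon)$.

## 4. BASIS LEARNING BEYOND SPARSITY

A basis test needs only one large coefficient per event. For a finite family of nonzero vectors, define the *loss*

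$$\Lambda(B,\mathcal C)=\max_{x\in\mathcal C}\frac{\|x\|^2}{\|B^Tx\|_\infty^2},\qquad \Lambda(\mathcal C)=\min_{B^TB=I}\Lambda(B,\mathcal C).$$

This is the factor by which the best coefficient falls short of the matched filter in energy. The analyses in [8, 17, 18] bound it by $\max_x\|B^Tx\|_0$. Optimizing it directly gives much more. Throughout, write

$$Q=\min\{k,\ p/k,\ N^{1/3}\}.$$

**THEOREM 2.**

*(a) Any family of $N$ nonzero vectors in $\mathbb R^p$ with nonnegative entries has $\Lambda(\mathcal C)\le C\min\{N^{1/3},\sqrt p\}$. A basis attaining this bound can be found with an expected polynomial number of standard matrix operations.*

*(b) For all $1\le k\le p$ and $N\ge1$, the maximum of $\Lambda(\mathcal C)$ over $(p,k,N)$-families lies between $Q/10$ and $CQ$.*

*(c) For $2\le N\le p$, some family of at most $N$ nonzero vectors in $\{0,\pm1\}^p$ has $\Lambda(\mathcal C)\ge c\sqrt{N/\log N}$.*

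The hard family in (b) is explicit. Its events are the graphs of quadratic polynomials over a finite field.

**Learning the basis.** The algorithm for (a) works in rounds. Each round receives a set $\mathcal X$ of nonnegative unit vectors, and serves a constant fraction of them in expectation.

> 1. Set $q=|\mathcal X|^{1/3}$. Let $P$ project onto the eigenspaces of $\sum_{x\in\mathcal X}xx^T$ with eigenvalue above $q$. Set $w_j=P_{jj}$ and $a_j=\sqrt{w_j}/q$.
> 2. Draw $m=\lceil q^2/4\rceil$ independent *probes* $u_1,\dots,u_m$. A fair coin selects the type of each.
>    - A *sensor probe* equals $Pe_j/\sqrt{w_j}$ with probability $w_j/q^2$ for each $j$, and $0$ with the remaining probability.
>    - A *pattern probe* is $(8q)^{-1/2}\sum_{x\in\mathcal X}\xi_x(I-P)x$, replaced by $0$ if its norm exceeds 1. The $\xi_x$ are independent, equal to $\pm1$ with probability $1/(2q^2)$ each and to $0$ otherwise.
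> 3. Set $v_t=(I-u_1u_1^T)\cdots(I-u_{t-1}u_{t-1}^T)u_t$.
> 4. Return $V=[a,v_1,\dots,v_m]$.
>
> **Algorithm 1:** One round of basis learning

After each round, the patterns that were served are removed. At the end, all returned vectors are rescaled and completed to an orthonormal basis. Nonnegativity enters through a dichotomy. A nonnegative pattern lying mostly in the range of $P$ must correlate either with the weighted average $a$ or with a sensor probe.

**Detection in Gaussian noise.** Theorem 2 determines the worst-case signal-to-noise ratio for basis tests up to a constant.

**THEOREM 3.** *Let $p\to\infty$, with $k$, $N$ and $\sigma$ depending arbitrarily on $p$. In Gaussian noise:*

*(a) If $k/\sigma^2\ge CQ\log p$, every $(p,k,N)$-family has a basis test with risk $o(1)$.*

*(b) If $k/\sigma^2\le (Q\log p)/320$, there is a $(p,k,N)$-family on which every basis test has risk at least $1-o(1)$.*

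## 5. DETECTION WITH BINARY SENSORS

One might expect binary noise to behave like Gaussian noise with $\sigma$ of order $1/\eta$. It does for the scan statistic, but not for basis tests.

**THEOREM 4.** *In the sparse regime with binary noise:*

*(a) If $\eta^2k\ge C\big(1+\frac{N\log p}{p}\big)\log p$, every $(p,k,N)$-family has a basis test with risk $o(1)$. The basis can be taken arbitrarily close to the identity.*

*(b) If $n\ge1$ and $N\ge n(1+\eta^2k)\log^{13}p$, there is a $(p,k,N)$-family on which every $n$-statistic test has risk at least $1-o(1)$.*

For $n=2p$, the two parts match up to logarithmic factors.

**Why orthogonality matters less here.** Consider a basis vector close to $e_i+\varepsilon v$, used with threshold $1+\varepsilon$. On binary data and for small $\varepsilon$, it fires when $y_i=1$ and $v^Ty>1$. Sensor $i$ thus acts as a gate for the filter $v$, and filters behind different gates need not be orthogonal. The construction depends on the data being exactly binary and on a precise threshold.

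**The three thresholds.** Substituting into the preceding results gives the following.

**COROLLARY 1.** *Fix $1/2<\alpha<1$, $\gamma>0$ and the noise level, and let $k=\lfloor p^{1-\alpha}\rfloor$ and $N=\lfloor p^\gamma\rfloor$. Each goal below is achievable for every family if $\gamma<\gamma^*$, and is impossible for some family if $\gamma>\gamma^*$.*

| Goal | $\gamma^*$ | Number of events |
|---|---|---|
| Sparsification ratio $\to\infty$ for all events | $1-\alpha$ | $k$ |
| Basis test with vanishing risk, Gaussian noise | $3(1-\alpha)$ | $k^3$ |
| Basis test with vanishing risk, binary noise | $2-\alpha$ | $pk$ |

Since $\alpha>1/2$, the interval $3(1-\alpha)<\gamma<2-\alpha$ is nonempty. Thresholding Gaussian measurements at $1/2$ produces binary noise with a fixed $\pi<1/2$. In this interval, therefore, some families defeat every basis test on the raw measurements, yet are detected by a basis test on the one-bit messages.

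## 6. RELATED WORK

**Sparse detection.** Singh, Nowak and Calderbank [18] and Sharpnack, Krishnamurthy and Singh [17] analyze largest-coefficient tests for particular wavelet bases in Gaussian noise. Faulkner, Liu and Krause [8] treat binary noise and introduce basis learning for this task. The lower bounds in [1, 3, 17] apply to all tests, so they cannot separate a basis from the scan statistic. Our bounds are optimized over all bases, and apply to families that are statistically easy. We know of no earlier bounds of this kind.

**Orthogonal filters.** Eldar, Oppenheim and Egnor [7] replace a bank of matched filters by the closest orthogonal, or projected orthogonal, system in the least-squares sense. They keep one filter per signal in order to identify it. Detection allows many signals to share a filter, which Algorithm 1 exploits. The algorithm uses leverage-score sampling [6], the auxiliary vectors of the Kaczmarz method [11], and the classical dilation of a contraction to an isometry. The polynomial set system in Theorem 2(b) comes from superimposed codes [10] and compressed sensing [5]. The zero-pattern count in Theorem 1 follows the approach used for minrank in [2].

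**Intersections of halfspaces.** An $n$-statistic test accepts on a polytope. Theorem 4(b) relies on Kane's sensitivity bound for polytopes [9] and on Peres's random bucketing [13]. O'Donnell, Servedio and Tan [12] split each facet into a sparse head and a regular tail, and prove anticoncentration near the boundary by extending Kane's technique. Our Lemma 5 is a version of their anticoncentration results for biased bits. We handle the tails by sampling, in the style of Maurey's empirical method [14].

## 7. CONCLUSIONS

We determined the worst-case reach of detection by a learned orthonormal basis. For sparse events and fixed noise, exact sparsification can be guaranteed for about $k$ events. The best basis detects about $k^3$ events in Gaussian noise and about $pk$ in binary noise, and no learning method can improve these exponents.

The Gaussian bounds match up to constants, while the binary bounds leave a polylogarithmic gap. The results concern known, worst-case families. Structured families, such as those generated by a latent tree, can behave much better.

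## APPENDIX

### Proof of Theorem 1

Consider bipartite graphs with $k$ blocks of $h$ vertices on each side, in which every left block is joined to every right block by a perfect matching. There are $(h!)^{k^2}\ge(h/e)^{hk^2}$ such graphs. Each is $k$-regular, with $N$ vertices and $k^2h\le p$ edges. Place a sensor on each edge, and let $x_v$ indicate the edges at vertex $v$. Distinct vertices $v,v'$ are adjacent exactly when $x_v^Tx_{v'}\ne0$.

Let $t$ be the least integer such that each of these families has an orthonormal basis making all its patterns $t$-sparse. Then $1\le t\le k$.

The vectors $B^Tx_v$ determine the graph through their inner products. Together they use at most $Nt$ coordinates, which we renumber as $1,\dots,Nt$. There are at most $(Nt)^{Nt}\le N^{2Nt}$ ways to choose $t$-sets containing their supports. For each choice, the inner products are at most $N^2/2$ polynomials of degree at most 2 in $Nt$ variables.

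By [15], $m$ polynomials of degree at most $d$ in $s$ variables have at most $\binom{md+s}{s}$ zero patterns. Here this is at most $(2N^2)^{Nt}$. Hence

$$(h/e)^{hk^2}\le(2N^4)^{Nt}\le N^{10kht},$$

so $k/t\le10\log N/\log(h/e)$. By the minimality of $t$, one of the families has $\max_x\|B^Tx\|_0\ge t$ for every $B$. □

### Proof of Theorem 2

We begin with a fixed basis that handles small $p$.

**LEMMA 1.** *There is an orthogonal $B$ such that $\|B^Tx\|_\infty\ge\max\{\|x\|_\infty/7,\ \|x\|_1/\sqrt p\}$ for all nonnegative $x\in\mathbb R^p$.*

*Proof.* Take the Haar basis obtained by splitting every cluster of size $s\ge2$ into parts of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Its constant vector gives the second bound.

The wavelet of a cluster of size $s$ has entries of magnitude at most $\sqrt{2/s}$. The clusters containing a given sensor grow by a factor of at least $3/2$ per level. So every row of $B$ has $\ell_1$-norm at most $1+\sum_{i\ge0}(2/3)^{i/2}<7$. The first bound now follows from $x=B(B^Tx)$. □

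Since $\|x\|^2\le\|x\|_1\|x\|_\infty$, this basis has loss at most $7\sqrt p$ on nonnegative vectors. On binary vectors with $k$ ones, its loss is at most $\min\{49k,\ p/k\}$.

Next we analyze Algorithm 1. The matrix $\Sigma=\sum_{x\in\mathcal X}xx^T$ has trace $q^3$, so $\sum_jw_j=\operatorname{rank}P\le q^2$. Thus sensor probes are well defined and $\|a\|\le1$. Also $w_j=\|Pe_j\|^2$, so every probe has norm at most 1. Put $\rho=1/(12\sqrt q)$.

**LEMMA 2.** *A probe $u$ satisfies $\mathbb E[uu^T]\preceq q^{-2}I$. If $x\in\mathcal X$ has $a^Tx<\rho$, then for every $z$ with $\|z\|\le1$ and $z^Tx\ge1/2$,*

$$\mathbb P\big[|u^Tz|\ge\rho\big]\ge\frac1{40q^2}.$$

*Proof.* A sensor probe has second moment $P/q^2$. A pattern probe has second moment at most $(I-P)\Sigma(I-P)/(8q^3)\preceq I/(8q^2)$. This proves the first claim. For the second, at least one of the following cases holds.

*Case 1: $z^T(I-P)x\ge1/4$.* Let $\tilde u$ be a pattern probe before truncation. Condition on $\xi_x\ne0$, an event of probability $q^{-2}$. Whatever the other $\xi$'s are, at least one sign of $\xi_x$ gives

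$$|\tilde u^Tz|\ge\frac{1}{4\sqrt{8q}}\ge\rho.$$

The conditional mean of $\|\tilde u\|^2$ is at most $(1+q)/(8q)\le1/4$, so truncation has conditional probability at most $1/4$. Including the coin, the required probability is at least $\frac12q^{-2}(\frac12-\frac14)$.

*Case 2: $z^TPx\ge1/4$.* Let $J=\{j:(Pz)_j>\rho\sqrt{w_j}\}$. Because $x$ is nonnegative,

$$\sum_{j\notin J}x_j(Pz)_j\le\rho\sum_jx_j\sqrt{w_j}=\rho q\,a^Tx\le\rho^2q=\frac1{144}.$$

For every $j$ we have $|(Pz)_j|\le\sqrt{w_j}$. So Cauchy–Schwarz gives

$$\frac14-\frac1{144}\le\sum_{j\in J}x_j(Pz)_j\le\Big(\sum_{j\in J}w_j\Big)^{1/2},$$

and therefore $\sum_{j\in J}w_j\ge1/20$. A sensor probe with index in $J$ has $u^Tz>\rho$. Such a probe is drawn with probability at least $1/(40q^2)$. □

**LEMMA 3.** *The output $V$ has at most $3q^2$ columns, and $\|V\|^2\le2$. Each $x\in\mathcal X$ satisfies $\|V^Tx\|_\infty\ge\rho$ with probability at least $1/322$.*

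*Proof.* There are $m+1\le q^2/4+2\le3q^2$ columns. For any unit vector $x$, set $z_0=x$ and $z_t=(I-u_tu_t^T)z_{t-1}$. Then $v_t^Tx=u_t^Tz_{t-1}$. Since $\|u_t\|\le1$,

$$\|z_t\|^2\le\|z_{t-1}\|^2-(v_t^Tx)^2.$$

Hence $\|z_t\|\le1$ and $\sum_t(v_t^Tx)^2\le1$. Together with $\|a\|\le1$, this gives $\|V\|^2\le2$.

Now let $x\in\mathcal X$. We may assume $a^Tx<\rho$. We have

$$0\le1-z_t^Tx=\sum_{s\le t}(u_s^Tz_{s-1})(u_s^Tx).$$

The probe $u_s$ is independent of $z_{s-1}$. By Lemma 2 and Cauchy–Schwarz, each term has mean at most $q^{-2}$. For $t\le m-1<q^2/4$, Markov's inequality then gives $\mathbb P[z_t^Tx\ge1/2]\ge1/2$.

Call step $t$ a success if $|v_t^Tx|\ge\rho$, and let $\phi$ be the probability of at least one success. Suppose $\phi<1/2$, since otherwise we are done. For each $t\le m$, with probability at least $1/2-\phi$ there is no success before step $t$ and $z_{t-1}^Tx\ge1/2$. On that event, Lemma 2 applies with $z=z_{t-1}$. Summing over the time of the first success,

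$$\phi\ge\frac{m}{40q^2}\Big(\frac12-\phi\Big)\ge\frac1{160}\Big(\frac12-\phi\Big).$$

Thus $\phi\ge1/322$. □

**Part (a).** Normalize the patterns. By Lemma 3, with probability at least $1/644$ a round achieves $\|V^Tx\|_\infty\ge\rho$ for at least a $1/644$ fraction of its input. Repeat the round until this happens, remove those patterns, and continue until none remain.

The successive values $q_0=N^{1/3},q_1,\dots$ decrease geometrically. Let $V_0,V_1,\dots$ be the outputs, and let $W$ be the concatenation of the matrices $12\sqrt{q_s}\,V_s$. Then $\|W^Tx\|_\infty\ge1$ for every pattern. Moreover, if $W$ has $m$ columns,

$$\|W\|^2\le288\sum_sq_s\le C_1N^{1/3},\qquad m\le3\sum_sq_s^2\le C_2N^{2/3}.$$

Let $C_3\ge2C_2$ be a large constant. If $p<C_3N^{2/3}$, Lemma 1 already gives loss $O(N^{1/3})$. Otherwise, put $r=(C_1N^{1/3})^{-1/2}$ and $U=rW$, so that $\|U\|\le1$. The orthogonal complement $E$ of the column space of $U$ has dimension at least $p/2\ge m$. Let $O$ be a uniformly random $p\times m$ matrix with orthonormal columns in $E$, and set

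$$\tilde U=U+O(I-U^TU)^{1/2}.$$

Then $\tilde U^T\tilde U=I$.

For each pattern $x$, fix a column of $U$ whose inner product with $x$ has magnitude at least $r$. The corresponding column of $\tilde U-U$ is uniform on a sphere in $E$ of radius at most 1. A uniform unit vector $g$ in dimension $d$ satisfies $\mathbb P[|g_1|>t]\le2e^{-dt^2/2}$ [4]. So this inner product changes by more than $r/2$ with probability at most

$$2e^{-pr^2/16}\le2\exp\Big(-\frac{C_3N^{1/3}}{16C_1}\Big)\le\frac1{2N},$$

provided $C_3$ is large enough. With probability at least $1/2$, all patterns therefore have $\|\tilde U^Tx\|_\infty\ge r/2$. Resample $O$ until this holds, and complete $\tilde U$ to an orthonormal basis. Its loss is at most $4C_1N^{1/3}$. Together with Lemma 1, this proves (a) and the upper bound in (b).

Both lower bounds use the following lemma.

**LEMMA 4.** *Let $x_1,\dots,x_N$ be unit vectors spanning a space of dimension at most $d$. Suppose that for every $m$, any $m$ of them have a Gram matrix of norm at most $A+\mu m$, where $A,\mu\ge0$. Then their loss $\Lambda$ satisfies $1/\Lambda\le Ad/N+\mu$.*

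*Proof.* Let $\Pi$ project onto their span, and let $b_1,\dots,b_p$ be an optimal basis. Assign each $x_i$ to a basis vector with $(b_j^Tx_i)^2\ge1/\Lambda$. If $b_j$ receives $m_j$ vectors, then

$$m_j/\Lambda\le\|\Pi b_j\|^2(A+\mu m_j)\le A\|\Pi b_j\|^2+\mu m_j.$$

Sum over $j$, using $\sum_j\|\Pi b_j\|^2\le d$. □

**Part (b).** Every loss is at least 1, so assume $Q>10$. Choose a prime $q\in[Q/2,Q]$. Write $k=\sum_{s\in\mathbb F_q}k_s$, with each $k_s$ equal to $\lfloor k/q\rfloor$ or $\lceil k/q\rceil$. Assign disjoint cells of sensors to the points $(s,t)\in\mathbb F_q^2$, giving $k_s$ sensors to cell $(s,t)$. This uses $qk\le p$ sensors.

For each polynomial $f$ over $\mathbb F_q$ of degree at most 2, form the pattern that activates the cells $(s,f(s))$. There are $q^3\le N$ patterns, each of size $k$, and they span at most $q^2$ dimensions. Two of them share at most two cells, hence at most $4k/q$ sensors.

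After normalization, bounding the Gram matrix by its row sums shows that Lemma 4 applies with $A=1$ and $\mu=4/q$. Thus $1/\Lambda\le5/q\le10/Q$.

**Part (c).** Let $d=\lceil\sqrt{N\log N}\rceil\le p$. Take $N$ independent uniform vectors in $\{\pm1\}^d$, padded with zeros. A $d\times m$ random sign matrix has norm at most $C(\sqrt d+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [19, Theorem 4.4.5].

Apply this to every set of $m$ vectors, with $t^2=3m\log N$. The total failure probability is at most $2\sum_{m\ge1}N^{-2m}<1$. So for some choice, Lemma 4 applies to the normalized vectors with $A=O(1)$ and $\mu=O(\log N/d)$. It gives $1/\Lambda=O(\sqrt{\log N/N})$. □

### Proof of Theorem 3

**Part (a).** Take an optimal basis and $\tau=2\sigma\sqrt{\log p}$. For $C$ large, Theorem 2(b) gives $\|B^Tx\|_\infty\ge2\tau$ for every pattern. Gaussian tail bounds show that both error rates are at most $2/p$.

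**Part (b).** Take a family with $\Lambda(\mathcal C)\ge Q/10$, and any $B$ and $\tau$. For some pattern $x$, the vector $\mu=B^Tx/\sigma$ satisfies

$$\|\mu\|_\infty^2\le\frac{\log p}{32},\qquad\|\mu\|^2\le\sqrt p\log p,$$

where we used $Q\le\sqrt p$. The coordinates of $B^Ty$ are independent. Let $f(s)=\mathbb P[|g+s|>\tau/\sigma]$ for a standard normal $g$.

If $f(0)\ge(\log p)/p$, the FPR is $1-o(1)$ and we are done. Otherwise, use the identity

$$f(s)=e^{-s^2/2}\,\mathbb E\big[\mathbf 1_{|g|>\tau/\sigma}\cosh(sg)\big].$$

The bound $\cosh t-1\le t^2e^{|t|}$ and Hölder's inequality with exponents $4/3,8,8$ give

$$0\le f(s)-f(0)\le s^2\,\mathbb E\big[\mathbf 1_{|g|>\tau/\sigma}\,g^2e^{|sg|}\big]\le Cs^2f(0)^{3/4}e^{4s^2}.$$

The alarm probability under $x$ therefore exceeds the FPR by at most

$$\sum_i\big(f(\mu_i)-f(0)\big)\le C\sqrt p\log p\,\Big(\frac{\log p}p\Big)^{3/4}p^{1/8}=o(1).\qquad\square$$

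### Proof of Theorem 4

Let $\ell=\lceil\log p\rceil$, and take $p$ large. Implied constants may depend on $\alpha,\gamma,\pi_0$, but not on the test.

**Part (a).** Choose a set $G$ of at least $p/3$ sensors, called gates, such that every pattern has at least $k/3$ active sensors outside $G$. By Hoeffding's inequality, a uniformly random subset fails with probability at most $e^{-p/18}+Ne^{-k/18}<1$.

Let $m=\lfloor p/(3\ell)\rfloor$. Divide the patterns into at most $m$ groups of size at most $h=\lceil N/m\rceil$, and give each group $\ell$ gates of its own. For group $g$, let $U_g$ be the union of its supports with $G$ removed, so that $|U_g|\le hk$. Put

$$t_g=\lfloor\pi|U_g|+\eta k/6\rfloor+\tfrac12.$$

Consider the rule that raises an alarm when, for some $g$, we have $\sum_{i\in U_g}y_i>t_g$ and some gate of $g$ reports 1.

The sum is an integer, so it exceeds $t_g$ exactly when it exceeds $\pi|U_g|+\eta k/6$. Its mean is $\pi|U_g|$ under $\mathcal H_0$, and is at least $\eta k/3$ larger under any pattern of group $g$. In either case, the comparison errs with probability at most $e^{-\eta^2k/(18h)}$. For $C$ large this is at most $p^{-2}$. The risk of the rule is thus at most $(m+1)p^{-2}+(1-\pi_0)^\ell=o(1)$.

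It remains to realize this rule as a basis test. Let row $i$ of the matrix $D$ be $\mathbf 1_{U_g}^T/t_g$ if $i$ is a gate of group $g$, and zero otherwise. Put $A=D-D^T$. For binary $y$:

- if $i$ is a gate of group $g$, then $(Ay)_i=\sum_{j\in U_g}y_j/t_g$, which never equals 1;
- for every other $i$, $(Ay)_i\le0$.

Since $A$ is antisymmetric, $B^T=\exp(\varepsilon A)$ is orthogonal. As $\varepsilon\to0$ with $A$ fixed, $B^Ty=y+\varepsilon Ay+O(\varepsilon^2)$. There are finitely many binary $y$. So for all sufficiently small $\varepsilon>0$, we have $|(B^Ty)_i|>1+\varepsilon$ exactly when $y_i=1$ and $(Ay)_i>1$. The basis test with $\tau=1+\varepsilon$ therefore coincides with the rule.

**Part (b).** We show that no test detects a random family appreciably better than it detects a uniformly random $k$-set, which is undetectable. Set

$$L=\ell^6,\qquad\theta=\ell^2\sqrt{\pi_0/8},\qquad\kappa=\frac{\eta}{1-\pi}\le\min\{1,2\eta\},\qquad u=4\kappa^2k\ell^5.$$

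Note that $n\le N\le p^\gamma$.

Let $z$ be an observation under $\mathcal H_0$. Given a support $S$, let $\Delta$ contain each element of $S$ independently with probability $\kappa$, independently of $z$. Then the coordinatewise maximum $y=z\vee\mathbf 1_\Delta$ has the law of an observation under $S$.

*Step 1: the family.* Let $\mathcal F$ consist of the following $[0,1]$-valued functions of a $k$-set $S$:

1. $\mathbb P_\Delta[F(\mathbf 1_\Delta)=1]$, where $F$ is an OR of $n$ linear threshold functions, each depending on at most $L$ coordinates;
2. the indicator that $|S\cap U_j|\ge\ell$ for some $j\le n$, where $U_1,\dots,U_n$ are sets of size at most $u$.

There are $2^{O(L^2)}$ threshold functions of $L$ bits, by Schläfli's count of the regions of a hyperplane arrangement [16]. Hence

$$\log|\mathcal F|=O(nL^2+nu\ell)=O\big(n(1+\eta^2k)\ell^{12}\big)=o(N).$$

Draw $S_1,\dots,S_N$ independently and uniformly among all $k$-sets. By Hoeffding's inequality and a union bound, there is an outcome in which the sample mean of every $f\in\mathcal F$ is within $o(1)$ of its mean over all $k$-sets. Fix this outcome as the family.

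From now on, $S$ is uniform on the list $S_1,\dots,S_N$, and $S^*$ is uniform among all $k$-sets. The corresponding observations are $y$ and $y^*$.

*Step 2: heads and tails.* Fix any $n$-statistic test. If $\|b_j\|_0\le L$, set $\lambda_j=0$. Otherwise set $\lambda_j=1$, and rescale $(b_j,\tau_j)$ by a positive factor so that

$$\sum_i\min\{b_{ji}^2,1\}=L.$$

This is possible by continuity. Write $b_j=h_j+t_j$, where the head $h_j$ keeps the entries of magnitude above $\lambda_j$. Then

$$\|h_j\|_0\le L,\qquad\|t_j\|_\infty\le\lambda_j,\qquad\|t_j\|^2\le L.$$

The next lemma says that lowering the thresholds by $\theta\lambda_j$ barely changes the FPR.

**LEMMA 5.** $\mathbb P[\exists j:\ b_j^Tz>\tau_j-\theta\lambda_j]\le\mathrm{FPR}+o(1)$.

*Proof.* Let $K$ be the acceptance region of the test. Let $z'$ be an independent copy of $z$, and assign the sensors independently and uniformly to $M=\ell^2$ buckets. Let $z^{(s)}$ be $z$ with its entries in bucket $s$ replaced by those of $z'$. Put

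$$Z=\#\{s:\ \mathbf 1_K(z^{(s)})\ne\mathbf 1_K(z)\}.$$

The sensitivity of a Boolean function at a point is the number of single-bit flips that change its value. Kane [9, Theorem 1] shows that an intersection of at most $n$ halfspaces on $\{0,1\}^M$ has average sensitivity $O(\sqrt{M\log(2n)})$ under the uniform distribution.

Given $z$, $z'$ and the buckets, let $\omega\in\{0,1\}^M$ specify which buckets take their entries from $z'$. Membership in $K$ is then an intersection of $n$ halfspaces in $\omega$, and $Z$ is its sensitivity at $\omega=0$. Swapping $z$ and $z'$ on any fixed set of buckets preserves their joint law. So the expected sensitivity is the same at every $\omega$, and $\mathbb E Z=O(\ell^{3/2})$.

Now fix $j$ with $\lambda_j=1$. For a bucket $s$, sum $\min\{b_{ji}^2,1\}$ over the sensors $i$ in $s$ with $z_i\ne z_i'$. This is a sum of independent $[0,1]$-valued variables with mean

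$$2\pi(1-\pi)L/M\ge\pi_0\ell^4=8\theta^2.$$

By Chernoff's bound, all $M$ of these sums are at least $4\theta^2$, except with probability $e^{-\Omega(\ell^4)}$.

Condition on buckets and a disagreement set for which this holds. The variables $b_j^T(z^{(s)}-z)$ are then independent Rademacher sums, each of variance at least $4\theta^2$. By symmetry and the Paley–Zygmund inequality, each exceeds $\theta$ with probability at least $3/32$. So at least $M/20$ of them exceed $\theta$, except with probability $e^{-\Omega(\ell^2)}$. Since $n\le p^\gamma$, this holds for all $j$ with $\lambda_j=1$ simultaneously, with probability $1-o(1)$.

On that event, suppose $z\in K$ and $b_j^Tz>\tau_j-\theta\lambda_j$ for some $j$. Then $\lambda_j=1$, and at least $M/20$ of the points $z^{(s)}$ lie outside $K$. Thus $Z\ge M/20$, which by Markov's inequality has probability $O(\ell^{-1/2})$. □

Next we show that a typical event moves no tail by more than half of this margin.

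**LEMMA 6.** *With probability $1-o(1)$, $|t_j^T(y-z)|\le\theta\lambda_j/2$ for all $j$. The same holds for $y^*$.*

*Proof.* Call a $k$-set $T$ *heavy* if $\kappa\sum_{i\in T}|t_{ji}|>3\ell$ for some $j$. For each $j$, form a random set $U_j$ by including each $i$ with $|t_{ji}|>\ell/(\kappa k)$ independently, with probability $\kappa|t_{ji}|$. Then

$$\mathbb E|U_j|\le\frac{\kappa^2k}{\ell}\|t_j\|^2\le u/4,$$

so $|U_j|>u$ with probability at most $1/4$.

Suppose $T$ is heavy because of $j$. The excluded small entries contribute at most $\ell$ to its sum, so $\mathbb E|T\cap U_j|\ge2\ell$. Hence $|T\cap U_j|<\ell$ with probability at most $e^{-\ell/4}\le1/4$.

Replace each oversized $U_j$ by the empty set, and let $f_U\in\mathcal F$ be the resulting function of the second type. We have shown that

$$\mathbf 1[T\text{ is heavy}]\le2\,\mathbb E_Uf_U(T)\quad\text{for every }T.$$

For every choice of the $U_j$,

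$$\mathbb E_{S^*}f_U(S^*)\le n(uk/p)^\ell\le p^\gamma\big(4\ell^5p^{1-2\alpha}\big)^\ell=o(1).$$

By Step 1, also $\mathbb E_Sf_U(S)=o(1)$. So $S$ and $S^*$ are each heavy with probability $o(1)$.

If the support is not heavy, then $\sum_{i\in\Delta}|t_{ji}|$ is a sum of independent $[0,1]$-valued variables with mean at most $3\ell$. It exceeds $\theta/2$ with probability at most $e^{3(e-1)\ell-\theta/2}=e^{-\Omega(\ell^2)}$. This sum bounds the change in the tail statistic, and it vanishes when $\lambda_j=0$. A union bound over $j$ finishes the proof. □

*Step 3: a uniformly random event is undetectable.* We use the standard second-moment method, as in [1]. Let $\beta=\eta^2/(\pi(1-\pi))=O(1)$, and let $S'$ be an independent copy of $S^*$. The $\chi^2$-divergence of the law of $y^*$ from that of $z$ is

$$\mathbb E(1+\beta)^{|S^*\cap S'|}-1\le(1+\beta k/p)^k-1=o(1).$$

For the inequality, expand over subsets $T\subseteq S^*$ and use $\mathbb P[T\subseteq S']\le(k/p)^{|T|}$. The last step uses $k^2/p\to0$. So the two laws are within $o(1)$ in total variation.

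*Step 4: conclusion.* We now have

$$\begin{aligned}
\mathbb P[\exists j:\ b_j^Ty>\tau_j]
&\le\mathbb P[\exists j:\ h_j^Ty+t_j^Tz>\tau_j-\theta\lambda_j/2]+o(1)\\
&\le\mathbb P[\exists j:\ h_j^Ty^*+t_j^Tz>\tau_j-\theta\lambda_j/2]+o(1)\\
&\le\mathbb P[\exists j:\ b_j^Ty^*>\tau_j-\theta\lambda_j]+o(1)\\
&\le\mathbb P[\exists j:\ b_j^Tz>\tau_j-\theta\lambda_j]+o(1)\\
&\le\mathrm{FPR}+o(1).
\end{aligned}$$

The first and third inequalities use Lemma 6. The second uses Step 1: for fixed $z$, the observation is a coordinatewise affine function of $\mathbf 1_\Delta$, so the event is an OR of $n$ threshold functions of at most $L$ coordinates each. The fourth uses Step 3, and the fifth is Lemma 5.

The alarm probability, averaged over the family, is therefore at most $\mathrm{FPR}+o(1)$. Hence the risk is at least $1-o(1)$. □
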